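# A Worst-Case Cube-Root Law for Error-Aware Monitoring of Two Correlated Markovian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salimnejad, Kountouris and Pappas proposed an *error-aware* policy for monitoring correlated processes: each sampler transmits with a fixed probability whenever its receiver is wrong. We determine, up to constant factors, how far the best such policy can be from the optimum. The setting has $M$ processes that jointly form a finite irreducible Markov chain, receivers that hold their last decoded sample, and a fixed lossy channel on which interference never helps. If some causal policy has time-averaged reconstruction error $\varepsilon$ within a sampling budget, then the best error-aware policy within that budget has error $O(\varepsilon^{1/(M+1)})$. Sources with $2M+1$ states attain this order, so the worst case for two processes is a cube root. For reversible sources, and for independent processes, it is a square root. Adding periodic sleep gives error $O(\sqrt\varepsilon)$ on every source, and for $M\ge2$ no decentralized scheme guarantees a better order, even with public feedback. The constants depend only on $M$ and the channel. We also treat the original three-state source, with equal transition probabilities $p\to0$ and a suitable budget. There the best error-aware policy has error $\Theta(\sqrt p)$, while a small modification has error $O(p)$.

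## I. INTRODUCTION

Sensors in vehicles, robots and industrial plants often report different features of one physical state. They share a wireless channel and an energy budget, and a downstream decision may be wrong as soon as one feature is reconstructed incorrectly. Simple local rules for deciding when to transmit are attractive in such systems, and it is natural to ask how much accuracy they give up.

Salimnejad, Kountouris and Pappas [1] introduced one such rule, the error-aware (EA) policy, for two correlated processes. They optimized its sampling probabilities under a budget for a three-state source and found it the best of four policies. They did not compare it with the optimum over all policies.

In this paper we make that comparison for every finite irreducible Markov source, with hold receivers and a lossy shared channel. If the optimal error is at most $\varepsilon$, the worst-case error of the optimized EA policy at the same budget has order $\varepsilon^{1/(M+1)}$, where $M$ is the number of processes.

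The exponent has a simple informal explanation. Suppose that the source makes one lasting change per unit time and spends a fraction $\varepsilon$ of the time in brief glitches, which a good policy ignores. An EA sampler with mean reaction time $\tau$ has error of order $\tau$ and wastes about $\varepsilon/\tau$ samples per unit time on glitches. It can pay for them only by missing lasting values. For one Markov process it misses a fraction of order $\tau$. Correlated processes can take turns to change, and the fraction then falls to $\tau^M$. The budget forces $\tau^M\gtrsim\varepsilon/\tau$. We prove that no source is worse in order.

### A. Related Work

The randomized stationary, change-aware and semantics-aware policies were studied in [2], [3]. The later work [4] optimizes a two-probability version of the EA rule for one symmetric source. The work [5] treats two independent binary sources on a multi-packet reception channel and compares independent randomization with coordinated time sharing. These works and [1] compare policies within parametric families on particular sources.

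Optimal policies are characterized for autoregressive sources in [6] and computed through constrained Markov decision processes in [7], [8]. Pull-based tracking of a joint Markov source is considered in [9]. Near-optimality of age-based scheduling for correlated Gaussian sources under squared error is shown in [10]. To our knowledge, the worst-case gap between the EA policy and the optimum under a hard budget has not been determined before.

Three earlier ideas are close to parts of our analysis. With one sampler, the EA rule is essentially Westbrook's coin-flipping algorithm for page migration [11], which is 3-competitive for the *sum* of service and movement costs. Our bound under an enlarged budget is in that spirit. Lemma 1 uses a standard charging argument, whose one-step form also appears in [12]. The convexity step in Lemma 2 follows the walk-counting argument of Alon, Hoory and Linial [13].

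### B. Summary of Contributions

Items 1–3 concern the model of Section II, with constants that depend only on $M$ and the channel.

1. Suppose that the optimal error is at most $\varepsilon$ and that the EA policy may exceed the budget by a fraction $\gamma\in[0,1]$. Its worst-case error is $\Theta(\min\{\varepsilon^{1/(M+1)},\varepsilon/\gamma\})$. In our example, error $\varepsilon$ is achieved by a simple local rule, so the gap is not caused by decentralization.
2. For reversible sources, and for independent processes, the exponent $1/(M+1)$ becomes $1/2$.
3. A duty-cycled EA policy achieves the exponent $1/2$ on every source. For $M\ge2$, this is the best worst-case guarantee of any decentralized scheme against the centralized optimum.
4. A square-root gap already occurs, at a suitable budget, on slowly varying instances of the three-state source of [1], under the reconstruction convention used there.

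Section II gives the model and Section III three general inequalities. Section IV states the worst-case problem and its solution. Section V presents the examples, and Section VI concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

We use the general model of [1, Sec. II], with $M\ge1$ processes instead of two. The source $X(t)=(X_1(t),\dots,X_M(t))$ is a stationary irreducible Markov chain on a subset of a finite product $\mathcal X_1\times\dots\times\mathcal X_M$. Its transition matrix is $Q$ and its stationary law is $\pi$.

In slot $t$ the source moves first. Sampler $m$ then transmits $X_m(t)$, written $\alpha_m(t)=1$, or stays idle, written $\alpha_m(t)=0$. If the packet is decoded, receiver $m$ sets $\hat X_m(t)=X_m(t)$. Otherwise $\hat X_m(t)=\hat X_m(t-1)$. The initial estimates $\hat X_m(0)\in\mathcal X_m$ are arbitrary. Sampler $m$ sees a *mismatch* in slot $t$ if $X_m(t)\ne\hat X_m(t-1)$.

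Given the set of active transmitters, the decoding outcomes have a fixed law and are independent of the source and the past. A packet from sampler $m$ is decoded with probability $s_m\in(0,1)$ if it is sent alone, and with probability at most $s_m$ otherwise. Thus $s_m$ is the $p_{s_{m/m}}$ of [1]. Collision channels and interference-free channels are both included. Put

$$W=\sum_m\frac1{s_m},\qquad V=\sum_m\frac1{1-s_m},\qquad \kappa=32W^2V.$$

We have $W,V\ge M$, and $WV\ge4M^2$ by the Cauchy–Schwarz inequality.

We consider four classes of policies. Each may be designed with knowledge of $Q$ and the channel.

1. *Causal:* The actions in slot $t$ may depend on $X(0),\dots,X(t)$, on all past actions, decoding outcomes and estimates, and on an independent random seed.
2. *Decentralized:* As above, except that sampler $m$ observes only its own coordinate of the source. The seed and all past actions, outcomes and estimates remain public.
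3. *Error-aware (EA)* [1]: On a mismatch, sampler $m$ transmits with probability $q_m$, using an independent coin. Otherwise it is idle.
4. *Duty-cycled EA:* The samplers follow an EA policy in the first $L'$ slots of each frame of $L$ slots, and are idle in the rest.

## III. PERFORMANCE METRIC AND ANALYSIS

### A. Time-averaged Reconstruction Error

As in [1], a slot is erroneous if it ends with at least one receiver wrong. The reconstruction error and the normalized sampling cost are

$$P_E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P[\hat X(t)\ne X(t)],\qquad C=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_m\mathbb E\,\alpha_m(t).$$

For a budget $\eta>0$, let $P^*(\eta)\le P^{\rm D}(\eta)\le P^{\rm EA}(\eta)$ be the infima of $P_E$ subject to $C\le\eta$ over causal, decentralized and EA policies, respectively.

The source enters our general bounds only through

$$f_m(j)=\mathbb P[X_m(j)\ne X_m(0)],\qquad f(j)=\sum_m\frac{f_m(j)}{s_m}.$$

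By stationarity and the triangle inequality, $f(i+j)\le f(i)+f(j)$. The first lemma is a converse for all causal policies.

**Lemma 1.** If $P^*(\eta)\le\varepsilon$, then for all $j\ge0$,

$$f(j)\le2W\varepsilon+\rho j,\qquad\text{where }\rho=\min\{\eta,V\varepsilon\}.\tag{1}$$

*Proof:* See Appendix A.

The second lemma says that the Markov property prevents $f$ from being too close to linear. It determines the exponent.

**Lemma 2.** With $n=M+1$, for all $k\ge1$,

$$f(nk)\le nf(k)-\big(f(k)/W\big)^n.\tag{2}$$

If the source is reversible, or its processes are independent, then (2) also holds with $n=2$.

*Proof:* See Appendix B.

### B. Time-averaged Sampling Cost

**Lemma 3.** Let $0<b\le1/(8W^2)$ and $\theta=b(1-bW)$. Let $G$ be geometric on $\{1,2,\dots\}$ with mean $1/\theta$, and put

$$C_b=(1+4bW^2)\,\theta\,\mathbb Ef(G).$$

The EA policy with $q_m=b/s_m$ has $C\le C_b$ and $P_E\le C_b/b$. Its duty-cycled version has

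$$C\le\frac{L'}LC_b+\frac M{\theta L},\qquad P_E\le\frac{C_b}b+1-\frac{L'}L+\frac M{\theta L}.\tag{3}$$

*Proof:* See Appendix C.

## IV. PROBLEM FORMULATION

### A. Worst-case Error of the Error-aware Policy

Fix $M$ and a channel as in Section II. From now on, $0<\varepsilon\le1/2$ and $0\le\gamma\le1$. We seek

$$\Phi^{\rm EA}(\varepsilon,\gamma)=\sup\big\{P^{\rm EA}((1+\gamma)\eta):\ P^*(\eta)\le\varepsilon\big\},\tag{4}$$

where the supremum is over all sources and all budgets $\eta>0$. The case $\gamma=0$ compares policies at equal budgets. With the convention $\varepsilon/0=\infty$, write

$$\psi_n=\min\{\varepsilon^{1/n},\ \varepsilon/\gamma\}.$$

**Theorem 1.** For every $M\ge1$,

$$\frac{\psi_{M+1}}{800MW}\le\Phi^{\rm EA}(\varepsilon,\gamma)\le\min\Big\{4(M+1)W(\kappa\varepsilon)^{1/(M+1)},\ \frac{\kappa\varepsilon}\gamma\Big\}.$$

In particular, $\Phi^{\rm EA}(\varepsilon,0)=\Theta(\varepsilon^{1/3})$ for two processes.

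**Theorem 2.** If (4) is restricted to reversible sources, or to sources with independent processes, its value lies between $\psi_2/(800W)$ and $\min\{8W\sqrt{\kappa\varepsilon},\ \kappa\varepsilon/\gamma\}$.

*Proof of Theorems 1 and 2:* See Appendix D.

### B. The Best Decentralized Guarantee

Define $\Phi^{\rm D}$ as in (4), with $P^{\rm D}$ in place of $P^{\rm EA}$.

**Theorem 3.** For every $M\ge2$,

$$\frac{\psi_2}{2\kappa}\le\Phi^{\rm D}(\varepsilon,\gamma)\le\kappa\psi_2.$$

The upper bound is achieved by duty-cycled EA policies and also holds for $M=1$.

*Proof:* See Appendix D.

**Remark 1.** A fixed margin $\gamma>0$ brings the EA policy within a constant factor of $P^*(\eta)$. Without a margin, periodic sleep improves the exponent from $1/(M+1)$ to $1/2$. Memory, timers and signalling through the public feedback cannot improve it further when $M\ge2$.

## V. EXTREMAL EXAMPLES

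In each example the source changes slowly and the budget just suffices to follow its lasting changes. Any transition probability not assigned below goes to the self-transition.

### A. A Counter with Glitches

For $0\le i<M$, let $z_i=1^i0^{M-i}$ and $z_{M+i}=0^i1^{M-i}$. Add a glitch state $z_*=(2,\dots,2)$. With $\lambda=\varepsilon/(16W)$, the transitions are

$$z_i\to z_{(i+1)\bmod 2M}\ \text{ w.p. }\lambda,\qquad z_0\to z_*\ \text{ w.p. }\varepsilon,\qquad z_*\to z_0\ \text{ w.p. }1.$$

For $M=2$ this is the cycle $00,10,11,01$, with one-slot visits from $00$ to $22$. The budget is $\eta=\varepsilon/(8(2M+\varepsilon))$.

**Proposition 1.** For this source, $P^{\rm D}(\eta)\le\varepsilon$ and $P^{\rm EA}((1+\gamma)\eta)\ge\psi_{M+1}/(800MW)$.

*Proof:* See Appendix E.

**Remark 2.** The constant $800$ is not optimized. Suppose that $M=2$, $s_1=s_2$, and packets are decoded independently without interference. Appendix E shows that $P^{\rm D}(\eta)\le3\varepsilon/8$, whereas $P^{\rm EA}(\eta)\sim(\varepsilon/2)^{1/3}$ as $\varepsilon\to0$.

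### B. Glitches Recognized Only by the Other Sampler

Let $M\ge2$, and suppose that $\beta=16W\max\{\gamma,\sqrt\varepsilon\}\le1$. Put $\lambda=\varepsilon/(2W)$ and $N=\lfloor W/(2\beta)\rfloor\ge1$. Processes $3,\dots,M$ have one-letter alphabets. For $a\in\{0,1\}$, the pair $(X_1,X_2)$ moves by

$$(a,0)\to(1-a,0)\ \text{ w.p. }\lambda,\qquad(a,0)\to(1-a,1)\ \text{ w.p. }\beta\lambda,\qquad(1-a,1)\to(a,0)\ \text{ w.p. }\frac1{2N}.$$

Thus $X_2$ indicates whether a change of $X_1$ is a glitch. The budget is $\eta=\lambda\,\mathbb P[X_2=0]/s_1$.

**Proposition 2.** For this source, $P^*(\eta)\le\varepsilon$ and $P^{\rm D}((1+\gamma)\eta)\ge\psi_2/(1024W)$.

*Proof:* See Appendix F.

### C. The Three-state Source of [1]

This source has $M=2$ and states $0$, $(1,0)$ and $(1,1)$. We take its two parameters equal, so that it jumps to each other state with probability $p$. In the analysis of [1], one packet can correct both receivers. That convention lies outside Section II, so we treat it separately, using only the following properties.

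- In state $0$, sampler 2 is idle. The receivers are both right or both wrong, and a decoded packet from sampler 1 corrects both.
- In a state $(1,j)$, receiver 1 is wrong only if receiver 2 is. A decoded packet from sampler 2 corrects both, and one from sampler 1 corrects only receiver 1.
- A jump after an error-free slot makes receiver 2 wrong, and also receiver 1 if $X_1$ changes. Between jumps, only decoded packets change a receiver's status.

The effect of a jump after an erroneous slot may follow any fixed rule compatible with these properties. Let

$$\eta_p=\frac{2p}3\Big(\frac1{s_1}+\frac2{s_2}\Big).$$

**Proposition 3.** Under this convention, let $0<p\le1/(8W)$. Every EA policy with $C\le\eta_p$ has $P_E\ge\sqrt{p/(32W)}$, and the best one has $P_E=\Theta(\sqrt p)$ as $p\to0$. If instead $q_1=q_2=1$ and sampler 1 is kept idle whenever $X_1=1$, then $C\le\eta_p$ and $P_E\le\eta_p-2p$.

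*Proof:* See Appendix G.

Take $s_1=s_2=0.8$, one of the settings in [1]. The modified policy has error at most $p/2$, while every feasible EA policy has error at least $\sqrt{p/80}$. At $p=10^{-4}$ the ratio exceeds $22$.

## VI. CONCLUSION

For hold receivers on a fixed lossy channel, an optimal error of $\varepsilon$ guarantees the optimized EA policy an error of order $\varepsilon^{1/(M+1)}$ at the same budget, and no better in the worst case. Behaviour worse than a square root requires both correlation and irreversibility. Periodic sleep restores the square root, which is the best decentralized guarantee for $M\ge2$. The exponents are exact, while the best dependence of the constants on $M$ and the channel remains open.

## APPENDIX

A *rate* is a long-run expected number of occurrences per slot. In lower bounds we pass to a sequence of horizons along which all rates under discussion converge. Under an EA policy in the model of Section II, $(X,\hat X)$ is a finite Markov chain. The Cesàro limit of its law is stationary, so we may compute rates in a stationary regime.

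We realize an EA policy with independent coins $\xi_m(t)\sim\text{Bernoulli}(q_m)$. Sampler $m$ transmits if $\xi_m(t)=1$ and it sees a mismatch. The decoding outcomes are drawn in advance for every slot and every possible set of transmitters. We call slot $t$:

- *clear for $m$* if $\xi_m(t)=1$, all other coins are $0$, and a lone packet from $m$ would be decoded;
- *contested for $m$* if $\xi_m(t)=1$ and some other coin is $1$.

These labels are i.i.d. over slots and independent of the source. A clear slot ends with $\hat X_m(t)=X_m(t)$. The estimate $\hat X_m$ can change only in clear or contested slots.

### A. Proof of Lemma 1

Fix a causal policy with $C\le\eta$. Let $e(t)$ be the probability that slot $t$ is erroneous. Let $a_m(t)$ be the probability that sampler $m$ transmits on a mismatch in slot $t$.

The estimate $\hat X_m$ changes in slot $t$ with probability at most $s_ma_m(t)$. A failed transmission on a mismatch leaves an error, so $(1-s_m)a_m(t)\le e(t)$. Hence the upper time average of $\sum_ma_m(t)$ is at most $\min\{\eta,VP_E\}$.

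If $X_m(t)\ne X_m(t+j)$, then slot $t$ is erroneous, or slot $t+j$ is erroneous, or $\hat X_m$ changes in one of the slots $t+1,\dots,t+j$. Taking probabilities, dividing by $s_m$ and summing gives

$$f(j)\le W\big(e(t)+e(t+j)\big)+\sum_{i=1}^j\sum_ma_m(t+i).$$

Average over $t$, and then let $P_E$ approach $P^*(\eta)$. ∎

### B. Proof of Lemma 2

Let $Z_i=X(ik)$, $R=Q^k$ and $a(x)=1-R(x,x)$. Put $F=\mathbb P[Z_0\ne Z_1]=\sum_x\pi(x)a(x)$, so that $F\ge f(k)/W$. Let $B$ be the event that $Z_{i-1}\ne Z_i$ for all $i=1,\dots,n$. We first show that

$$\mathbb P[B]\ge F^n.\tag{5}$$

Assume $F>0$. On the set $\{a>0\}$ define $J(x,y)=R(x,y)/a(x)$ for $y\ne x$, and $J(x,x)=0$. Stationarity gives $\sum_{x\ne y}\pi(x)R(x,y)=\pi(y)a(y)$ for every $y$. Hence $J$ is a stochastic matrix on $\{a>0\}$, with stationary law $\pi(x)a(x)/F$.

Let $(Y_i)$ be the corresponding stationary chain. Two applications of Jensen's inequality give

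$$\mathbb P[B]=F\,\mathbb E\prod_{i=1}^{n-1}a(Y_i)\ge F\exp\big((n-1)\,\mathbb E\ln a(Y_0)\big)\ge F\Big(\mathbb E\frac1{a(Y_0)}\Big)^{-(n-1)}.$$

Since $\mathbb E[1/a(Y_0)]\le1/F$, this proves (5).

Now let $d(x,y)=\sum_m\mathbf 1\{x_m\ne y_m\}/s_m$, and consider

$$\sum_{i=1}^nd(Z_{i-1},Z_i)-d(Z_0,Z_n).$$

Every coordinate contributes a nonnegative amount. On $B$, with $n=M+1$, some coordinate changes at least twice and so contributes at least $1$. Taking expectations and using (5) gives (2).

For the two special cases it suffices to prove

$$2f_m(k)-f_m(2k)\ge f_m(k)^2,\tag{6}$$

because $\sum_mf_m(k)^2/s_m\ge f(k)^2/W\ge(f(k)/W)^2$.

If the processes are independent, each is a Markov chain. The argument above, applied to one coordinate with unit weight, gives (6).

If the source is reversible, write $1-f_m(j)=\sum_v\langle\mathbf 1_{\{x_m=v\}},Q^j\mathbf 1_{\{x_m=v\}}\rangle_\pi$. By the spectral theorem this equals $\mathbb E\Lambda^j$ for a random variable $\Lambda\in[-1,1]$. The left side of (6) is then $\mathbb E(1-\Lambda^k)^2\ge f_m(k)^2$. ∎

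### C. Proof of Lemma 3

We have $\sum_mq_m=bW\le1/8$. So a slot is clear for $m$ with probability in $[\theta,b]$, and contested with probability at most $b^2W^2$.

Let $u_m(t)$ be the probability of a mismatch at sampler $m$ in slot $t$. Let $t-j$ be the last earlier slot that is clear for $m$ or in which $\hat X_m$ changes. Then $\hat X_m(t-1)=X_m(t-j)$, slot $t-j$ is clear or contested, and the next $j-1$ slots are not clear. If there is no such slot, then none of the first $t-1$ slots is clear. Since the labels are independent of the source,

$$u_m(t)\le\bar u_m+(1-\theta)^{t-1},\qquad\bar u_m=b(1+bW^2)\sum_{j\ge1}(1-\theta)^{j-1}f_m(j).$$

The expected cost of slot $t$ is $\sum_mq_mu_m(t)$, and its error probability is at most $\sum_mu_m(t)$. Moreover,

$$b\sum_m\bar u_m\le\sum_mq_m\bar u_m=\frac{1+bW^2}{(1-bW)^2}\,\theta\,\mathbb Ef(G)\le C_b,$$

where we used $bW\le bW^2$ and $(1+z)/(1-z)^2\le1+4z$ for $0\le z\le1/8$. This proves the bounds for the EA policy.

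The same argument applies from the start of each frame, whatever the estimates are at that time. The terms $(1-\theta)^{t-1}$ contribute at most $M/\theta$ per frame. Counting every sleeping slot as erroneous gives (3). ∎

### D. Proof of Theorems 1–3

For the upper bounds, fix a source with $P^*(\eta)\le\varepsilon$, and let $\rho>0$ be as in (1).

*Upper bound with a margin.* For $\gamma>0$, take $b=\gamma\rho/(8W^2V\varepsilon)\le1/(8W^2)$. By (1), $\theta\,\mathbb Ef(G)\le\rho+2bW\varepsilon$. Using $\rho\le V\varepsilon$ and $4bW^2\le1/2$, we obtain

$$C_b\le\rho+7bW^2V\varepsilon\le(1+\gamma)\rho,\qquad\frac{C_b}b\le\frac{2\rho}b=\frac{\kappa\varepsilon}{2\gamma}.\tag{7}$$

By Lemma 3, this gives the bound $\kappa\varepsilon/\gamma$ in all three theorems.

*Upper bound with sleep.* Use (7) with $\sqrt\varepsilon$ in place of $\gamma$, and take $L'=\lfloor(1-\sqrt\varepsilon)L\rfloor$. As $L\to\infty$, (3) gives

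$$C\le(1-\varepsilon)\rho+o(1),\qquad P_E\le(\kappa/2+1)\sqrt\varepsilon+o(1).$$

For large $L$ we therefore have $C\le\eta$ and $P_E\le\kappa\sqrt\varepsilon$. This completes the upper bound of Theorem 3.

*Upper bound at equal budgets.* Let $n\in\{2,M+1\}$ be such that (2) holds for all $k$, and put $x_0=(\kappa\varepsilon)^{1/n}$. We show that $P^{\rm EA}(\eta)\le4nWx_0$. We may assume $4nWx_0<1$, since the idle policy is feasible. Set

$$k=\lceil Wx_0/\rho\rceil,\qquad x=\rho k/W,\qquad b=\frac1{2nk}.$$

We have $\rho\le V\varepsilon=x_0^n/(32W^2)\le x_0/(32W^2)$. It follows that $x_0\le x\le2x_0<1$ and $k\ge32W^3$. In particular, $b\le1/(8W^2)$.

We claim that

$$f(nk)\le n\rho k+2nW\varepsilon-x^n.$$

If $f(k)\ge\rho k$, this follows from (1) and (2). If $f(k)<\rho k$, it follows from (2), because $y\mapsto ny-(y/W)^n$ is nondecreasing on $[0,W]$ and $\rho k<W$.

For $j\ge nk$, combine the claim with $f(j)\le f(nk)+f(j-nk)$ and (1). For smaller $j$, use (1) alone. In both cases,

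$$f(j)\le\rho j+2(n+1)W\varepsilon-x^n\,\mathbf 1\{j\ge nk\}.$$

Now $\mathbb P[G\ge nk]\ge1-nk\theta\ge1/2$. Also $x^n\ge\kappa\varepsilon\ge8(n+1)W\varepsilon$ and $\theta\ge b/2$. Hence

$$\theta\,\mathbb Ef(G)\le\rho-\theta x^n/4\le\rho-bx^n/8.$$

Since $x^n\ge32W^2\rho$, we get $C_b\le\rho+4bW^2\rho-bx^n/8\le\rho\le\eta$. By Lemma 3 the policy is feasible, and

$$P_E\le\rho/b=2nWx\le4nWx_0.$$

With Lemma 2, this completes the upper bounds of Theorems 1 and 2.

*Lower bounds.* Proposition 1 gives the lower bound of Theorem 1.

For Theorem 2, apply Proposition 1 to sampler 1 alone, with $1/s_1\le W$ in place of $W$. Give all other processes one-letter alphabets. The processes are then independent. The source is also reversible, because its transition graph is the path $z_*,z_0,z_1$.

For Theorem 3, note that $1024W\le2\kappa$ when $M\ge2$. So Proposition 2 suffices if $\max\{\gamma,\sqrt\varepsilon\}\le1/(16W)$. Otherwise $\psi_2<16W\varepsilon$, and we use the counter source, which has $f(1)\ge2W\pi(z_*)\ge4\varepsilon/5$. By Lemma 1 with $j=1$, at every budget its optimal error is at least

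$$\frac{f(1)}{2W+V}\ge\frac\varepsilon{4WV}\ge\frac{\psi_2}{2\kappa}.\qquad∎$$

### E. Proof of Proposition 1 and Remark 2

Each $z_i$ has stationary probability $\pi_0=1/(2M+\varepsilon)$, and $z_*$ has probability $g=\varepsilon\pi_0$. Put $\nu=\lambda\pi_0$, so that $\eta=2W\nu=g/8$.

Let $\tilde X_m$ be $X_m$ with the symbol $2$ replaced by $0$. A *run* is a maximal interval on which $\tilde X_m$ is constant. Runs begin at rate $2\nu$. Each run covers $M$ consecutive counter states. Its number of slots outside $z_*$ is therefore a sum of $M$ independent geometric variables of mean $1/\lambda$.

*A good local policy.* Let sampler $m$ transmit exactly when $t\equiv m\pmod M$ and $X_m(t)\notin\{2,\hat X_m(t-1)\}$. There are no collisions, and at most one packet of sampler $m$ is decoded per run. So $C\le\sum_m2\nu/s_m=\eta$.

Given the past, the source is outside $z_*$ with probability at least $1/2$. Each slot assigned to sampler $m$ therefore ends with $\hat X_m=\tilde X_m$ with conditional probability at least $s_m/2$. So a run contains on average at most $2M/s_m$ slots with $\hat X_m\ne\tilde X_m$, and

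$$P_E\le g+4MW\nu=g(1+M/4)\le\varepsilon.$$

For $M=2$ this bound is at most $3\varepsilon/8$.

*Error-aware policies.* Consider an EA policy with $C\le(1+\gamma)\eta$ and error $P$. Let $h=\max\{\gamma,\varepsilon^{M/(M+1)}\}$, so that $\psi_{M+1}=\varepsilon/h\le1$. If $P\ge\pi_0/2$, then $P\ge1/(5M)$ and we are done. Assume $P<\pi_0/2$.

*Step 1: samples spent on glitches.* A slot is error-free and in state $z_0$ with probability at least $\pi_0/2$. If a glitch follows, every sampler sees a mismatch. So transmissions in $z_*$ have rate at least

$$\frac g2\sum_mq_m=4\eta\sum_mq_m.$$

Since $C\le2\eta$, it follows that $\sum_mq_m\le1/2$.

*Step 2: samples saved on runs.* We show that $q_{\min}=\min_mq_m\le h/2$, and may assume $q_{\min}>0$. By Step 1, a slot is clear for $m$ with probability $\theta_m\ge q_ms_m/2\ge q_{\min}/(2W)$. Call a run *missed* if none of its slots outside $z_*$ is clear for $m$. This has probability

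$$\Big(\frac{\lambda(1-\theta_m)}{1-(1-\lambda)(1-\theta_m)}\Big)^M\le\Big(\frac\lambda{\theta_m}\Big)^M\le\mu:=\Big(\frac\varepsilon{8q_{\min}}\Big)^M.$$

Suppose that two consecutive runs, with values $a$ and $1-a$, are not missed. The first ends with $\hat X_m\in\{a,2\}$, so the value $1-a$ is delivered during the second. Thus sampler $m$ delivers binary values at rate at least $2\nu(1-2\mu)$.

Each of its transmissions succeeds with probability at most $s_m$. So transmissions outside $z_*$ have total rate at least $\eta(1-2\mu)$. Together with Step 1 and the budget, this gives

$$4\sum_mq_m\le\gamma+2\mu.\tag{8}$$

If $q_{\min}>h/2$, then $\mu\le\frac14(\varepsilon/h)^M\le h/4$, and (8) gives $2h<3h/2$. This is impossible, so $q_{\min}\le h/2$.

*Step 3: a slow sampler causes errors.* Consider the event that the source moves exactly once in slots $1,\dots,j$, that this move changes $\tilde X_m$, and that $\xi_m=0$ in all these slots. On this event slot $0$ or slot $j$ is erroneous. Hence

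$$2P\ge2j\nu(1-2\varepsilon)^{j-1}(1-q_m)^j\ge j\nu\big(1-(j-1)(2\varepsilon+q_m)\big).$$

Taking $j=\lceil1/(2(2\varepsilon+q_m))\rceil$ gives, for every $m$,

$$P\ge\frac\nu{8(2\varepsilon+q_m)}.\tag{9}$$

Finally, $2\varepsilon+q_{\min}\le5h/2$ and $\nu\ge\varepsilon/(40MW)$. So $P\ge\varepsilon/(800MWh)$. ∎

*Proof of Remark 2.* Without interference, $\hat X_m$ holds the latest of a sequence of readings of $X_m$ taken at Bernoulli times of rate $\theta_m=q_ms_m$, independent of the source. Put $y_m=\lambda/\theta_m$. By Theorem 1, only policies with $P\to0$ matter. For these, (9) gives $y_m\to0$, and then (8) gives $\theta_m\to0$.

We compute the rate $r_m$ at which $\hat X_m$ changes. First delete all slots in $z_*$. In the remaining process, two values of $X_m$ at lag $j$ differ with probability $\frac12\big(1-\operatorname{Re}(1-\lambda+\mathrm i\lambda)^j\big)$. Averaging over the geometric lag shows that the binary readings change at rate

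$$2\nu\Big(1-\frac{2y^2}{1+2y+2y^2}\Big),\qquad y=(1-\theta_m)y_m.$$

Readings equal to $2$ have rate $g\theta_m=\nu\varepsilon/y_m$. Reinserting one adds between zero and two changes. It adds exactly two if both neighbouring readings are $0$, which has probability $1-O(y_m+\varepsilon)$. Thus

$$r_m=2\nu\big[1-(2+o(1))y_m^2+(1+o(1))\varepsilon/y_m\big].$$

The budget constraint is $r_1+r_2\le4\nu$, that is,

$$\varepsilon(y_1+y_2)\le(2+o(1))\,y_1y_2(y_1^2+y_2^2).$$

Let $\bar y=(y_1+y_2)/2$. We have $2y_1y_2(y_1^2+y_2^2)\le4\bar y^4$, with equality at $y_1=y_2$. So the least feasible $\bar y$ is $(1+o(1))(\varepsilon/2)^{1/3}$.

Receiver $m$ is wrong with probability $(1-\theta_m)r_m/\theta_m\sim y_m/2$. If both are wrong, then either the current slot or one of the two latest readings is in $z_*$, or the counter has stepped at least twice since the older reading. This has probability $O(\varepsilon+\bar y^2)=o(\bar y)$. Hence $P\sim\bar y$. ∎

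### F. Proof of Proposition 2

Put $h=\max\{\gamma,\sqrt\varepsilon\}$, so that $\beta=16Wh$ and $\psi_2=\varepsilon/h$. From $W/(4\beta)\le N\le W/(2\beta)$ we get

$$\pi_0:=\mathbb P[X_2=0]=\frac1{1+2N\beta\lambda}\ge1-\frac\varepsilon2\ge\frac34,\qquad\frac\varepsilon{8\beta}\le\lambda N\le\frac14.$$

Let $Y=X_1\oplus X_2$. It flips only in the transitions $(a,0)\to(1-a,0)$, which have rate $\lambda\pi_0$.

*A good causal policy.* First set $\hat X_2=0$, which takes finite expected time. Afterwards only sampler 1 transmits, and it does so exactly when it sees a mismatch and $X_2=0$. At most one packet is decoded between consecutive flips of $Y$, so $C\le\eta$. Every erroneous slot has $X_2=1$ or contains a transmission. So $P_E\le\varepsilon/2+\eta\le\varepsilon$.

*Decentralized policies.* Suppose that a decentralized policy has $C\le(1+\gamma)\eta$ and error $P\le\varepsilon/(64\beta)$. Call a transmission *useful* if it is made by sampler 1 while $X_2=0$, and *wasted* otherwise. We derive contradictory bounds on the rate $w$ of wasted transmissions.

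*Step 1: upper bound on $w$.* Consider the indicator of $\hat X_1\ne Y$. Flips of $Y$ raise it at rate at least $\lambda(\pi_0-P)$ and lower it at rate at most $\lambda P$. The only other event that can lower it is a decoded useful transmission. So useful transmissions have rate at least $\lambda(\pi_0-2P)/s_1$. Since $\gamma\le h$ and $2P<h$, the budget gives

$$w\le\lambda W(\gamma+2P)<2\lambda Wh=\beta\lambda/8.\tag{10}$$

*Step 2: lower bound on $w$.* Call slot $t$ *ready* if slot $t-1$ is error-free and has $X_2=0$. Ready slots have rate at least $\pi_0-P\ge1/2$.

Condition on the seed and the whole history before a ready slot $t$, and let $(a,0)$ be the state in slot $t-1$. Consider two continuations over slots $t,\dots,t+N-1$.

- In the *lasting* continuation, the state is $(1-a,0)$ throughout. Its probability is at least $\lambda(1-2\lambda N)\ge\lambda/2$.
- In the *glitch* continuation, the state is $(1-a,1)$ throughout. Its probability is at least $\beta\lambda/2$.

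Along either continuation, the conditioning determines all actions up to and including the first slot with a transmission. There are three cases.

1. Nobody transmits along the lasting continuation. Then that continuation has $N$ erroneous slots.
2. The first transmitting slot along the lasting continuation does not involve sampler 1. Then that continuation contains a wasted transmission.
3. That slot involves sampler 1. Until somebody transmits, sampler 1 has the same information along both continuations. So somebody also transmits along the glitch continuation, in that slot or earlier, and the transmission is wasted.

Realized continuations for different $t$ occupy disjoint intervals, since each begins with a jump and contains no other jump.

Let $\varphi$ be the rate of ready slots in case 1. Then $P\ge\varphi\lambda N/2$, so $\varphi\le16\beta P/\varepsilon\le1/4$. The other two cases thus have total rate at least $1/4$. Each yields a wasted transmission with probability at least $\beta\lambda/2$, because $\beta\le1$. So $w\ge\beta\lambda/8$, contradicting (10).

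Hence $P>\varepsilon/(64\beta)=\psi_2/(1024W)$. ∎

### G. Proof of Proposition 3

The stationary law is uniform. Sojourns in each state begin at rate $2p/3$.

*The modified policy.* Every slot that begins with a wrong receiver has exactly one transmission, and a decoded packet corrects both receivers. So at most one packet is decoded per sojourn, which gives $C\le\eta_p$. The erroneous slots are those with a failed transmission. Hence

$$P_E\le\frac{2p}3\Big(\frac1{s_1}-1\Big)+\frac{4p}3\Big(\frac1{s_2}-1\Big)=\eta_p-2p.$$

*Lower bound for EA policies.* Consider an EA policy with $C\le\eta_p$ and error $P$. Since $\sqrt{p/(32W)}\le1/(16W)$, we may assume $P\le1/(16W)\le1/32$.

Call a sojourn *regular* if both its last slot and the slot preceding the sojourn are error-free. Jumps after erroneous slots have rate $2pP$, and each makes at most two sojourns irregular.

A regular sojourn in $0$ contains a decoded packet from sampler 1. A regular sojourn in $(1,j)$ contains one from sampler 2. So the transmissions of sampler 2, together with those of sampler 1 in state $0$, have rate at least $\eta_p-4pPW$.

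Sampler 1 also transmits with probability $q_1$ immediately after a jump from an error-free slot in state $0$. These further transmissions have rate at least $2p(1/3-P)q_1\ge pq_1/2$. The budget therefore forces

$$q_1\le8WP\le1/2.$$

Let $u$ be the rate of slots in state $0$ that begin with wrong receivers. Then $P\ge(1-q_1)u\ge u/2$. Counting regular sojourns in $0$ gives $q_1u\ge2p/3-4pP\ge p/2$. Hence $p/2\le2q_1P\le16WP^2$, as required.

*Upper bound for EA policies.* Take $q_2=1$ and $q_1=\sqrt{s_2p}/2$, and put $\theta=q_1s_1$. Let $v$ be the transmission rate of sampler 2, and let $u$ be as above.

A packet from sampler 2 is decoded with probability at least $(1-q_1)s_2$, and at most one is decoded per sojourn. A mismatch in state $0$ persists to the next slot of the same sojourn with probability $(1-\theta)(1-2p)$. Thus

$$v\le\frac{4p}{3s_2(1-q_1)},\qquad u\le\frac{2p/3}{\theta+2p(1-\theta)}.$$

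Outside state $0$, sampler 1 transmits at rate at most $q_1v$. Therefore

$$C\le(1+q_1)v+q_1u\le\eta_p+\frac{4p^{3/2}}{3\sqrt{s_2}}\Big(1-\frac2{s_1^2}\Big)+O(p^2).$$

This is below $\eta_p$ for small $p$, and $P_E\le u+v=O(\sqrt p)$. ∎
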